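# Tight SETH Lower Bounds for Locating Sources with Nearly Uniform Costs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Source location asks for a cheapest vertex set of an undirected network from which every vertex $v$ can receive $d(v)$ units of flow. A greedy algorithm is exact for equal costs, and so has approximation ratio $\rho$ when the costs lie in $[1,\rho]$. We study the time needed for a better ratio. Fix rationals $\rho>1$ and $0<\varepsilon<\min\{1,\rho-1\}$, and let $K=\lceil\rho/\varepsilon\rceil$. Under the Strong Exponential Time Hypothesis (SETH), ratio $1+\varepsilon$ cannot be attained on networks with $m$ edges in $O(m^{K-\delta})$ time for any $\delta>0$. This holds even if all costs are $1$ or $\rho$ and the capacities are polynomially bounded integers. For such capacities we attain ratio $1+\varepsilon$ in $m^{K+o(1)}$ time, so the exponent in the lower bound is best possible.

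## 1. Introduction

Consider a connected undirected graph $G=(V,E)$ with $n$ vertices and $m$ edges. Each edge has a positive integer capacity, and each vertex $v$ has a nonnegative integer demand $d(v)$ and a cost $c(v)$. Write $\lambda(S,v)$ for the maximum flow value from $S\subseteq V$ to $v$, taken to be infinite if $v\in S$. Problem SOURCE LOCATION is

$$\text{minimize } c(S)=\sum_{v\in S}c(v)\quad\text{subject to}\quad \lambda(S,v)\ge d(v)\quad(v\in V).\tag{1.1}$$

Tamura et al. [17] solved the case of equal costs by a greedy algorithm. Arata, Iwata, Makino and Fujishige [3] explained its correctness by linear programming duality and reduced its running time to $O(nM)$, where $M$ is the time for one maximum flow. They also proved weak NP-hardness for general costs, using a star whose centre costs more than all its leaves together.

Sakashita, Makino and Fujishige [14] proved strong NP-hardness and gave logarithmic upper and lower bounds on the approximation ratio. Kortsarz and Nutov solved the case of demands at most three [9] and obtained a ratio linear in the maximum demand [10].

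We ask how far the assumption of equal costs can be relaxed. Suppose that all costs lie in $[1,\rho]$ for a fixed rational $\rho>1$. The greedy algorithm, run without looking at the costs, returns a feasible set of minimum size and hence has ratio $\rho$. The logarithmic hardness of [14] therefore does not apply, and we know of no earlier lower bound for approximation in this setting.

Fix a rational $\varepsilon$ with $0<\varepsilon<\rho-1$, and put

$$K=\lceil\rho/\varepsilon\rceil\ge 2.$$

Our main result is that, for $\varepsilon<1$, ratio $1+\varepsilon$ requires $m^{K-o(1)}$ time under SETH (Theorem 5.2). For polynomially bounded capacities, which include the hard instances, $n^{K-1}m^{1+o(1)}$ time suffices (Theorem 3.2). When $\rho\le2$, this settles the exponent for every ratio strictly between $1$ and $\rho$. Two examples, under the same assumptions, are as follows.

- With costs $1$ and $2$, the exponent is $3$ for ratios in $[5/3,2)$, it is $4$ for ratios in $[3/2,5/3)$, and so on.
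- With costs $1$ and $1.01$, ignoring the costs gives ratio $1.01$ in $O(nM)$ time. Every smaller constant ratio requires $m^{102-o(1)}$ time.

For all $\varepsilon<\rho-1$ with $K\ge3$, we also prove the weaker SETH bound $m^{K-1-o(1)}$, even for simple graphs with unit capacities (Theorem 5.3). Table 1 collects the bounds, with ours in bold.

Table 1: Time needed for ratio $1+\varepsilon$ with costs in $[1,\rho]$ and polynomially bounded capacities

| | upper bound | lower bound |
|---|---|---|
| $\varepsilon\ge\rho-1$ | $O(nM)$, Arata et al. [3] | |
| $1\le\varepsilon<\rho-1$ | $\boldsymbol{n^{K-1}m^{1+o(1)}}$ | $\boldsymbol{m^{K-1-o(1)}}$ (SETH, $K\ge3$) |
| $0<\varepsilon<\min\{1,\rho-1\}$ | $\boldsymbol{n^{K-1}m^{1+o(1)}}$ | $\boldsymbol{m^{K-o(1)}}$ (SETH) |
| $\varepsilon=0$ | | **strongly NP-hard** |

The usual reduction, due to Pătraşcu and Williams [13], lets each chosen vertex assign one block of variables. Two further ideas are needed here. First, an algorithm can evade any single choice by paying an extra $\rho-1$. We therefore spread the assignment over many sources by a Reed–Solomon code, so that any $K-1$ cheap choices determine it. Second, the last unit of the exponent must come from the flow computation itself. We obtain it by building into the cut function a threshold circuit that searches through one more block.

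Circuits were simulated by directed flows in [5], and flows that range over a block of variables appear in [2, 11]. The gap argument in Theorem 5.3 is in the spirit of the set cover reductions of [7, 12].

Section 2 describes the structure of deficient sets, and Section 3 derives the upper bound. Section 4 turns circuits into networks, and Section 5 proves the lower bounds.

## 2. Deficient Sets and a Tree of Cuts

For $X\subseteq V$, let $\kappa(X)$ be the total capacity of the edges leaving $X$, and let $d(X)$ be the largest demand in $X$, with $d(\emptyset)=0$. We use the standard inequalities

$$\kappa(X)+\kappa(Y)\ge\kappa(X\cap Y)+\kappa(X\cup Y),\tag{2.1}$$

$$\kappa(X)+\kappa(Y)\ge\kappa(X-Y)+\kappa(Y-X).\tag{2.2}$$

A set $W\subseteq V$, possibly $V$ itself, is *deficient* if $\kappa(W)<d(W)$. The max-flow min-cut theorem gives the following.

**Lemma 2.1** ([3, 17]): *A set is feasible for (1.1) exactly when it meets every minimal deficient set.*

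Order the vertices as $v_1,\dots,v_n$ by nondecreasing demand. Among the sets whose last vertex is $v$, let $R(v)$ be the inclusionwise smallest minimizer of $\kappa$. It is unique by (2.1), and $R(v_n)=V$ because $G$ is connected. These are ordered cuts in the sense of Kolmogorov [8], who showed that such cuts can be stored in a tree.

**Lemma 2.2:** *There is a tree $\mathcal T$ on $V$, rooted at $v_n$, in which $R(v)$ consists of $v$ and its descendants. A minimal deficient set that meets $R(v)$ either contains $v$ or lies in $R(v')$ for a child $v'$ of $v$.*

**Proof.** Call a set $X$ with last vertex $x$ *firm* if $\kappa(X')>\kappa(X)$ whenever $x\in X'\subsetneq X$. Each $R(x)$ is firm. So is each minimal deficient set, since then $\kappa(X')\ge d(x)>\kappa(X)$. A firm set $X$ has two properties.

(a) If $x\in R(v)$, then $X\subseteq R(v)$. Indeed, $X\cup R(v)$ has last vertex $v$, so its cut capacity is at least $\kappa(R(v))$. By (2.1) we get $\kappa(X\cap R(v))\le\kappa(X)$, and firmness applies.

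(b) If $x\notin R(v)$ and $v\notin X$, then $X\cap R(v)=\emptyset$. Otherwise the firmness of $X$ and of $R(v)$ would contradict (2.2).

Taking $X=R(x)$ with $x$ before $v$, we see that $R(x)\subseteq R(v)$ if $x\in R(v)$, and that the two sets are disjoint otherwise. This gives $\mathcal T$.

Now let $W$ be a minimal deficient set that meets $R(v)$ and avoids $v$. By (b), its last vertex lies in $R(v)$, and hence in $R(v')$ for some child $v'$. By (a), $W\subseteq R(v')$. □

## 3. The Upper Bound

### 3.1. A Pruning Algorithm

For $U\subseteq V$, let $\tau(U)$ be the minimum cost of a set $T\subseteq U$ such that $U-T$ has no deficient subset. Let $T(U)$ attain this minimum. The function $\tau$ is monotone, and every feasible set $S^*$ satisfies

$$\tau(U)\le c(S^*\cap U).\tag{3.1}$$

Call $U$ *cheap* if $\tau(U)<K$, and *expensive* otherwise. If $U$ is cheap, then $|T(U)|\le K-1$.

**Algorithm PRUNE**

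**Step 0:** Compute the sets $R(v)$ and the tree $\mathcal T$.

**Step 1:** Put $S:=\emptyset$ and $F:=\emptyset$. Throughout, $U(v)$ stands for $R(v)-F$.

**Step 2:** If $U(v_n)$ is cheap, return $S\cup T(U(v_n))$.

**Step 3:** Choose $v$ such that $U(v)$ is expensive and $U(v')$ is cheap for every child $v'$. Add $v$ and all the sets $T(U(v'))$ to $S$. Put $F:=F\cup R(v)$ and return to Step 2. □

Expensive sets are nonempty, so Step 3 is executed at most $n$ times.

**Lemma 3.1:** PRUNE *returns a feasible set of cost at most $1+\rho/K$ times the optimum.*

**Proof.** We claim that $S$ always meets every minimal deficient set that meets $F$. Suppose that such a set first meets $F$ when $R(v)$ is added. By Lemma 2.2, it contains $v$ or lies in some $U(v')$, so it meets the vertices just added to $S$. This proves the claim. At the end, every minimal deficient set avoiding $F$ meets $T(U(v_n))$. Thus the output is feasible.

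Let $S^*$ be optimal. In Step 3, (3.1) gives $c(S^*\cap U(v))\ge K$, and the added cost is at most

$$\rho+\sum_{v'}\tau(U(v'))\le\rho+c(S^*\cap U(v))\le(1+\rho/K)\,c(S^*\cap U(v)).$$

Step 2 adds at most $c(S^*\cap U(v_n))$. The sets $U(v)$ used in these estimates are pairwise disjoint, and summing proves the bound. □

### 3.2. A Fast Implementation

Assume that the capacities are polynomially bounded. A maximum flow can then be found deterministically in $m^{1+o(1)}$ time [4]. The same holds for a Gomory–Hu tree [1, Theorem 1.1], which gives all the values $\lambda(s,v)$ for a fixed $s$.

The set $R(v)$ consists of the vertices reachable from $v$ in the residual network of a maximum flow from $v$ to the later vertices. Hence Step 0 takes $nm^{1+o(1)}$ time.

To *evaluate* a nonempty set $U$, try every $T\subseteq U$ with $|T|\le K-1$. Contract $V-(U-T)$ to a vertex $s$, and test whether $\lambda(s,v)\ge d(v)$ for all $v\in U-T$. If there is nothing to contract, test instead whether all demands are zero. In $|U|^{K-1}m^{1+o(1)}$ time, this decides whether $U$ is cheap and, if so, finds $T(U)$.

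It remains to keep the total size of the evaluated sets small. As in [16], split $\mathcal T$ into paths by linking each inner vertex to a child with the most descendants. The sum of $|R(t)|$ over the top vertices $t$ of these paths is $O(n\log n)$.

We treat the paths in increasing order of their tops, and leave a path $P$ once its top $t$ has a cheap set $U(t)$. Cheap sets stay cheap as $F$ grows. So, while $P$ is treated, all children hanging off $P$ have cheap sets.

One round on $P$ runs as follows. For $\beta=1,2,4,\dots$, evaluate $U(v)$ for the highest $v\in P$ with $|U(v)|\le\beta$, if there is one. Stop when one of two events occurs.

- The set $U(t)$ is found cheap. Then $P$ is finished, and the sets evaluated in this round have total size $O(|R(t)|)$.
- An expensive set $U(v)$ is found. Binary search at and below $v$ finds the lowest $v^*\in P$ with $U(v^*)$ expensive. We evaluate the sets of its children, apply Step 3 to $v^*$, and start a new round.

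In the second case, monotonicity gives $\beta<2|U(v^*)|$. The sets evaluated in the round thus have total size $O(|U(v^*)|\log n)$, which we charge to the vertices entering $F$.

Altogether $\sum|U|=O(n\log n)$, and hence $\sum|U|^{K-1}=O(n^{K-1}\log n)$. There are at most $2n$ rounds, each with $O(n)$ further work. Since $\rho/K\le\varepsilon$, we obtain the upper bound.

**Theorem 3.2:** *For costs in $[1,\rho]$ and polynomially bounded integer capacities, a $(1+\varepsilon)$-approximate solution of* SOURCE LOCATION *can be found deterministically in $n^{K-1}m^{1+o(1)}$ time.*

## 4. Networks from Threshold Circuits

Take a rooted *base tree* with vertex set $B$. By a *subtree* we mean a nonempty connected subset of $B$. A *circuit* over $B$ is a set $Z$ of gates, in which each gate $z$ has

- a set $I(z)\subseteq B\cup Z$ of *inputs*, of size $f(z)$,
- an integer *threshold* $\theta(z)\ge1$, and
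- an *anchor* $a(z)\in B$.

We require that the input relation is acyclic and that every leaf of the tree is an input of some gate. Some gates are *outputs*; we put $\chi(z)=1$ for these and $\chi(z)=0$ for the others. An *AND gate* is a gate with $\theta(z)=f(z)$. Define weights by

$$w(z)=1+\sum_{z':\,z\in I(z')}w(z').\tag{4.1}$$

The network has vertex set $B\cup Z\cup\{r\}$, where $r$ is new. Join each gate $z$

- to each of its inputs with capacity $w(z)$,
- to its anchor with capacity $f(z)w(z)$, and
- to $r$ with capacity $(2\theta(z)-1)w(z)+1-\chi(z)$.

For $v\in B$, let $g(v)$ be the total capacity between $Z$ and the set consisting of $v$ and its descendants. Join $v$ to its parent with capacity $g(v)$, regarding $r$ as the parent of the root. Parallel edges are merged, and edges of capacity zero are dropped. The demands are

$$d(v)=2g(v)\quad(v\in B),\qquad d(z)=0\quad(z\in Z),\qquad d(r)=\kappa(\{r\})+1.$$

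Every $v\in B$ has $\kappa(\{v\})=2g(v)$. For $X\subseteq B$, subtracting twice the capacity of the tree edges inside $X$ gives

$$\kappa(X)=\sum_{v\in X,\ \mathrm{parent}(v)\notin X}2g(v)\ \ge\ d(X).\tag{4.2}$$

The inequality holds because $g$ is nondecreasing towards the root. It is an equality when $X$ is a subtree.

By (4.1), every gate has $\kappa(\{z\})=2w(z)(\theta(z)+f(z))-\chi(z)$. Hence, for $W=X\cup Y$ with $X\subseteq B$ and $Y\subseteq Z$,

$$\kappa(W)=\kappa(X)+\sum_{z\in Y}\Big(2w(z)\big(\theta(z)-|I(z)\cap W|+f(z)[a(z)\notin X]\big)-\chi(z)\Big),\tag{4.3}$$

where $[\cdot]$ is the indicator of a condition.

A source set $S$ determines a run of the circuit. A vertex of $B$ is *on* if it is not in $S$. A gate $z$ is *on* if it is not in $S$ and at least $\theta(z)$ of its inputs are on. It is *overloaded* if more than $\theta(z)$ of its inputs are on.

**Lemma 4.1:**

(i) *If $r\in S$, no gate is overloaded, and no output is on, then $S$ is feasible.*

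(ii) *Let $X$ be a subtree, and let $Y\subseteq Z$ contain an output. If every $z\in Y$ has its anchor in $X$ and at least $\theta(z)$ inputs in $X\cup Y$, then $X\cup Y$ is deficient.*

**Proof.** In (ii), equations (4.2) and (4.3) give $\kappa(X\cup Y)\le\kappa(X)-1<d(X)$.

For (i), let $W=X\cup Y$ avoid $S$, where $X\subseteq B$ and $Y\subseteq Z$. Let $Y_0$ be the set of gates in $Y$ that are not on. All vertices of $W-Y_0$ are on, and each $z\in Y$ has at most $\theta(z)-[z\in Y_0]$ inputs that are on. Therefore

$$\theta(z)-|I(z)\cap W|\ge[z\in Y_0]-|I(z)\cap Y_0|.$$

By (4.1),

$$\sum_{z\in Y}w(z)\,|I(z)\cap Y_0|\le\sum_{z\in Y_0}(w(z)-1).$$

All outputs in $Y$ belong to $Y_0$. Substituting into (4.3), we get

$$\kappa(W)\ge\kappa(X)+\sum_{z\in Y_0}(2-\chi(z))\ge d(X)=d(W).$$

Thus no deficient set avoids $S$. □

The duality proof in [3] rests on a submatrix that cannot occur in the incidence matrix of the minimal deficient sets. Sakashita et al. [15] showed that these sets are subtrees of a common tree, and gave a converse for abstract posi-modular systems. Lemma 4.1 gives a converse for networks, up to the vertex $r$ and one private vertex per set.

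**Theorem 4.2:** *Let $H_1,\dots,H_l$ be subtrees, not necessarily distinct, of a rooted tree of height $\eta$, and suppose that they cover its leaves. There is a network whose minimal deficient sets are exactly $\{r\}$ and $H_i\cup\{z_i\}$ $(1\le i\le l)$, where $r,z_1,\dots,z_l$ are new vertices. Its total capacity is $O((\eta+1)\sum_i|H_i|)$.*

**Proof.** Let $z_i$ be an output AND gate with input set $H_i$ and an anchor in $H_i$. The listed sets are pairwise incomparable. They are deficient by the choice of $d(r)$ and Lemma 4.1 (ii). If $W$ contains none of them, then Lemma 4.1 (i) applies to $S=V-W$, so $W$ is not deficient.

All weights are $1$, and each edge between $Z$ and $B$ contributes to at most $\eta+1$ values of $g$. This gives the capacity bound. □

**Corollary 4.3:** *For every rational $\rho>1$,* SOURCE LOCATION *with costs in $\{1,\rho\}$ is strongly NP-hard.*

**Proof.** Take an instance of HITTING SET with budget $k$, at most the size of the ground set. Give the root of the base tree $k$ children, and attach a copy of the ground set to each child as leaves. Apply Theorem 4.2 to the $k$ resulting stars and, for each set $A$ to be hit, to the subtree consisting of all inner vertices and all copies of elements of $A$. The leaves and $r$ cost $1$, and all other vertices cost $\rho$.

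A feasible set of cost at most $k+1$ must consist of $r$ and one leaf of each star. Such a set is feasible exactly when the chosen elements form a hitting set. □

## 5. Lower Bounds under SETH

SETH [6] asserts that for every $\sigma>0$ there is a $q$ such that satisfiability of $q$-CNF formulas with $\nu$ variables cannot be decided in $O(2^{(1-\sigma)\nu})$ time. Below, $\rho$, $\varepsilon$ and $q$ are constants. After repeated clauses are removed, a formula has $\nu^{O(1)}$ clauses.

### 5.1. The Base Tree and the Code

Put $k=K-1$, so that $\varepsilon<\rho/k$. Each reduction will specify a constant $\gamma$ with

$$\varepsilon<\gamma\le\min\{\rho-1,\ \rho/k\}.$$

Choose a constant integer $L\ge k$ so large that

$$\Gamma:=L+\gamma(L-k+1)>(1+\varepsilon)(L+1).\tag{5.1}$$

Put $h=\lceil\rho L\rceil$. Since $\Gamma\le\rho L$, a set of cost less than $\Gamma$ has fewer than $h$ vertices. We shall map satisfiable formulas to networks with optimum at most $L+1$, and unsatisfiable ones to networks with optimum at least $\Gamma$. By (5.1), a $(1+\varepsilon)$-approximation tells the two apart.

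Let $\mathbb F$ be the field with $N=2^b\ge L$ elements, and fix distinct $\alpha_1,\dots,\alpha_L\in\mathbb F$. Using a basis of $\mathbb F$ over $\mathbb F_2$, read $x\in\mathbb F_2^{kb}$ as the coefficient list of a polynomial $P_x$ over $\mathbb F$ of degree less than $k$. For each $k$-element set $J\subseteq\{1,\dots,L\}$, Lagrange interpolation gives maps $\Lambda_{J,i}:\mathbb F\to\mathbb F_2^{kb}$ $(i\in J)$ such that

$$x=\sum_{i\in J}\Lambda_{J,i}(P_x(\alpha_i))\qquad(x\in\mathbb F_2^{kb}).\tag{5.2}$$

The field can be constructed, and these maps tabulated, in $Nb^{O(1)}$ time.

The base tree starts from a path $p_1,\dots,p_L$ rooted at $p_L$. Attach a vertex $t_i$ to each $p_i$, and attach $N$ leaves $(i,s)$, $s\in\mathbb F$, to each $t_i$. Write

$$Q_i=\{t_i\}\cup\{(i,s)\mid s\in\mathbb F\},\qquad \Pi_J=\{p_i\mid \min J\le i\le\max J\}.$$

The leaves and $r$ cost $1$. All other vertices, including the gates, cost $\rho$. An assignment $x$ is represented by the set

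$$S_x=\{r\}\cup\{(i,P_x(\alpha_i))\mid 1\le i\le L\},$$

whose cost is $L+1$.

**Lemma 5.1:** *Let $c(S)<\Gamma$ and $P\subseteq\{1,\dots,L\}$. Suppose that $c(S\cap Q_i)\ge1$ for $i\in P$, and that $c(S\cap Q_i)\ge1+\gamma$ for $i\notin P$. Then $S\cap\Pi_J=\emptyset$ for some $k$-element set $J\subseteq P$.*

**Proof.** Let $e$ be the number of path vertices in $S$. Deleting them leaves at most $e+1$ segments. If there is no such $J$, then each segment has at most $k-1$ indices in $P$. Hence $|P|\le e+(e+1)(k-1)=ek+k-1$. Since $\rho\ge\gamma k$, we get

$$c(S)\ge L+\gamma(L-|P|)+\rho e\ge L+\gamma(L-|P|+ek)\ge\Gamma,$$

contrary to the assumption. □

### 5.2. The Exact Exponent

**Theorem 5.2:** *Let $\rho>1$ and $0<\varepsilon<\min\{1,\rho-1\}$ be rational, and let $\delta>0$. Unless SETH fails,* SOURCE LOCATION *has no $(1+\varepsilon)$-approximation algorithm running in $O(m^{\lceil\rho/\varepsilon\rceil-\delta})$ time. This holds even if all costs are $1$ or $\rho$, all capacities and demands are integers at most $n^3$, and $m=n^{1+o(1)}$.*

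**Proof.** Take $\gamma=\min\{1,\rho-1,\rho/k\}$. Let $\varphi$ be a $q$-CNF formula with clauses $C_1,\dots,C_\ell$. After adding fewer than $K$ unused variables, we may assume that it has $\nu=Kb$ variables. Split an assignment into $x\in\mathbb F_2^{kb}$ and $y\in\mathbb F_2^b$. Let $D_j$ be the set of $x$-variables in $C_j$. A partial assignment *satisfies* a clause if it makes one of its literals true.

*The circuit.* For each $i$, take an output AND gate with input set $Q_i$ and anchor $t_i$. For each $k$-element set $J$, take the following *block* of gates, all anchored at $t_{\min J}$.

(a) For each $j$ and each tuple $\pi=(\pi_i)_{i\in J}$ of vectors in $\mathbb F_2^{D_j}$, take an AND gate $\mathrm{pat}(j,\pi)$. Its inputs are $t_{\min J}$ and all leaves $(i,s)$ with $i\in J$ and $\Lambda_{J,i}(s)|_{D_j}\ne\pi_i$.

(b) For each $j$, take gates $\mathrm{yes}(j)$ and $\mathrm{no}(j)$ of threshold $1$. The gate $\mathrm{pat}(j,\pi)$ is an input of $\mathrm{yes}(j)$ if $\sum_{i\in J}\pi_i$ satisfies $C_j$, and of $\mathrm{no}(j)$ otherwise.

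(c) For each $y$ and each $j$ such that $y$ does not satisfy $C_j$, take an AND gate $\mathrm{first}(y,j)$. Its inputs are $\mathrm{no}(j)$ and all $\mathrm{yes}(j')$ such that $j'<j$ and $y$ does not satisfy $C_{j'}$.

(d) Take an output gate of threshold $N$ whose inputs are all the gates of (c).

Take $h$ copies of all these gates over the same base tree, and form the network of Section 4.

*The run of a block.* Suppose that $S$ contains no gate of a given copy of block $J$, and that $S\cap Q_i=\{(i,s_i)\}$ for each $i\in J$. Put $x=\sum_{i\in J}\Lambda_{J,i}(s_i)$.

The gate $\mathrm{pat}(j,\pi)$ is on exactly when $\pi_i=\Lambda_{J,i}(s_i)|_{D_j}$ for all $i\in J$. Thus exactly one such gate is on for each $j$. Consequently $\mathrm{yes}(j)$ is on exactly when $x$ satisfies $C_j$, and $\mathrm{no}(j)$ is on exactly when it does not. Neither gate is overloaded.

Next, $\mathrm{first}(y,j)$ is on exactly when $C_j$ is the first clause falsified by $(x,y)$. At most one such gate is on for each $y$, so the output is not overloaded. AND gates are never overloaded. We conclude:

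(∗) *No gate of the block is overloaded, and its output is on exactly when $\varphi(x,y)$ is false for all $y$.*

*Satisfiable formulas.* Let $(x,y)$ satisfy $\varphi$, and take $S=S_x$. By (5.2), every block recovers this same $x$. By (∗), no block has an overloaded gate or an output that is on. The remaining outputs are not on, because $S_x$ meets every $Q_i$. By Lemma 4.1 (i), $S_x$ is feasible.

*Unsatisfiable formulas.* Suppose that $\varphi$ is unsatisfiable and that $S$ is feasible with $c(S)<\Gamma$. Since $|S|<h$, some copy of the circuit contains no source. We work in this copy. By Lemma 4.1 (ii), $Q_i$ together with its AND gate is deficient, so $S$ meets every $Q_i$.

Let $P$ be the set of indices $i$ for which $S\cap Q_i$ is a single leaf. For $i\notin P$ we have $c(S\cap Q_i)\ge\min\{2,\rho\}\ge1+\gamma$. Lemma 5.1 gives a $k$-element set $J\subseteq P$ with $S\cap\Pi_J=\emptyset$. Then

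$$X=\Pi_J\cup\bigcup_{i\in J}(Q_i-S)$$

is a subtree that avoids $S$.

Let $Y$ be the set of gates of block $J$ that are on. By (∗), it contains the output. Each gate of $Y$ has its anchor in $X$, and all of its inputs that are on lie in $X\cup Y$. By Lemma 4.1 (ii), $X\cup Y$ is deficient. It avoids $S$, which contradicts feasibility.

*Size and time.* The numbers of blocks and of copies are constant. A block has $O(\ell)$ gates of types (a) and (b), each with $O(N)$ inputs. It has at most $N\ell$ gates of type (c), each with at most $\ell$ inputs, and one output with at most $N\ell$ inputs. Hence $n\ge N$ and $m\le Nb^{O(1)}$, and the network can be built in $Nb^{O(1)}$ time.

By (4.1), the weights of types (d), (c), (b) and (a) are at most $1$, $2$, $1+2N\ell$ and $2+2N\ell$, respectively. The thresholds sum to at most $Nb^{O(1)}$. So all capacities and demands are at most $N^2b^{O(1)}$, which is below $n^3$ for large $b$.

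We may assume $\delta<1$. The supposed algorithm would decide $\varphi$ in time

$$N^{K-\delta}b^{O(1)}=2^{(1-\delta/K)\nu}\nu^{O(1)}.$$

Since $\delta/K$ does not depend on $q$, this refutes SETH. □

### 5.3. Larger Ratios and Unit Capacities

The proof above needs $\varepsilon<1$ because a second leaf in $Q_i$ costs only $1$ and may switch off the gates that read $Q_i$. We now allow several leaves in each $Q_i$, and lose one unit in the exponent.

**Theorem 5.3:** *Let $\rho>1$ and $0<\varepsilon<\rho-1$ be rational with $K=\lceil\rho/\varepsilon\rceil\ge3$, and let $\delta>0$. Unless SETH fails,* SOURCE LOCATION *has no $(1+\varepsilon)$-approximation algorithm running in $O(m^{K-1-\delta})$ time, even for simple graphs with unit capacities and costs in $\{1,\rho\}$.*

**Proof.** Take $\gamma=\min\{\rho-1,\rho/k\}$, and let $\varphi$ be a $q$-CNF formula with $kb$ variables. A *test* consists of a $k$-element set $J$, a set $D$ of at most $qh^k$ variables, and sets $A_i\subseteq\mathbb F_2^D$ $(i\in J)$. We require that every vector in the sumset $\sum_{i\in J}A_i$ falsifies some clause whose variables all lie in $D$. There are $b^{O(1)}$ tests, and they can be listed in $b^{O(1)}$ time. The subtree of a test is

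$$\Pi_J\cup\{t_i\mid i\in J\}\cup\{(i,s)\mid i\in J,\ \Lambda_{J,i}(s)|_D\notin A_i\}.$$

Apply Theorem 4.2 to these subtrees and the sets $Q_i$, each repeated $h$ times. The total capacity is at most $Nb^{O(1)}$.

If $S_x$ avoids the subtree of a test, then (5.2) gives $x|_D\in\sum_{i\in J}A_i$, so $x$ falsifies $\varphi$. Hence $S_x$ is feasible for every satisfying assignment $x$.

Now suppose that $\varphi$ is unsatisfiable and that $S$ is feasible with $c(S)<\Gamma$. Since $|S|<h$, the set $S$ meets each of the subtrees. Apply Lemma 5.1 with $P=\{i\mid t_i\notin S\}$ to obtain $J$, and put $S_i=\{s\mid(i,s)\in S\}$ for $i\in J$.

For each of the at most $h^k$ tuples $(s_i)\in\prod_{i\in J}S_i$, choose a clause falsified by $\sum_{i\in J}\Lambda_{J,i}(s_i)$. Let $D$ consist of the variables of these clauses, and put $A_i=\{\Lambda_{J,i}(s)|_D\mid s\in S_i\}$. This is a test whose subtree avoids $S$, which is impossible. So the optimum is at least $\Gamma$.

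Finally, replace each edge of capacity $u$ by $u$ paths of length two with unit capacities. Give their middle vertices demand $0$ and cost $\rho$. Feasible sets remain feasible.

Conversely, take a feasible set of the new network, and move each source on a middle vertex to one of its neighbours. The cost does not increase. An old deficient set $W$, together with the middle vertices having both neighbours in $W$, is deficient in the new network. It therefore contains a source, and this source ends up in $W$. Thus the optimum is unchanged.

The new graph is simple and has at most $Nb^{O(1)}$ edges. Assuming $\delta<1$ as before, the supposed algorithm decides $\varphi$ in $N^{k-\delta}b^{O(1)}$ time, which refutes SETH. □

## 6. Conclusion

Under SETH and for polynomially bounded capacities, the time exponent of $(1+\varepsilon)$-approximate SOURCE LOCATION with costs in $[1,\rho]$ is exactly $\lceil\rho/\varepsilon\rceil$ whenever $0<\varepsilon<\min\{1,\rho-1\}$. In particular, for $1<\rho\le2$, every constant ratio better than the greedy guarantee $\rho$ needs an exponent larger than $\rho/(\rho-1)$. This exponent grows without bound as the costs become more nearly equal.

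For $1\le\varepsilon<\rho-1$, and for unit capacities, our upper and lower exponents differ by one. We leave these two gaps open.
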